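# Forging Finite Confounders: Sharp Limits of Clustering with an Independence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite confounder can be inferred by partitioning a sample into clusters that each pass an independence test. We determine how much dependence this criterion overlooks when the best possible test is used. Consider $n$ observations and a grid of $K\to\infty$ cells, with $n/(K\log K)\to\infty$. For bounded densities near an identifiable mixture with continuous components, the squared $L^2$ detection threshold on the grid is asymptotically $\omega K/n$, where $\omega$ is the weighted Bhattacharyya overlap of the components. When $n$ is a small multiple of $K$, every test is fooled by two clusters for some density whose total variation distance from the model is close to one. For bounded $d$-variate densities of Sobolev smoothness $s\le1$, the criterion attains only the estimation rate $n^{-s/(2s+d)}$. A test that does not cluster attains $n^{-2s/(4s+d)}$, up to a logarithm when $d=2$.

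## 1 Introduction

Dependence between observed variables is often attributed to unobserved subpopulations. Several measurements of a tumor, for instance, may become independent once its type is known. We consider $d\ge2$ variables with values in $[0,1]$. They are independent given a hidden variable with $m$ values exactly when their density has the form

$$q=\sum_{z=1}^m w_zq_z, \tag{1}$$

where $w$ is a probability vector and every $q_z$ is a product density. We write $\mathcal M_m$ for this class.

Sgouritsa et al. (2013) proposed to fit (1) by Clustering with Independence Criterion (CLIC). Their algorithm searches for $m$ clusters that each pass the kernel test of Gretton et al. (2008), and reports failure if it finds none. We ask how far this criterion can be improved by changing the test, when the search is exhaustive.

Fix $d$, $m\ge2$ and $\alpha\in(0,1)$. An *independence test* is a measurable rule that accepts or rejects finite unordered samples. It must reject an i.i.d. sample of any size from any product density with probability at most $\alpha$. It may depend on $n$, and our lower bounds also allow a random seed. Let $A(p)$ be the probability that $n$ i.i.d. points from $p$ can be partitioned into $m$ accepted clusters, some of which may be empty. The true labels show that

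$$A(p)\ge1-m\alpha\qquad\text{for all }p\in\mathcal M_m. \tag{2}$$

We say that densities $p_n$ *fool* a sequence of tests if $A(p_n)\ge1-m\alpha-o(1)$. This is informative when $\alpha<1/m$.

Divide the cube into $K=k^d$ equal cells. Let $\Pi p$ be the histogram obtained by averaging $p$ over each cell, and put

$$\Delta(p)=\inf_{\tilde q\in\mathcal M_m}\|\Pi p-\Pi\tilde q\|_2,\qquad \omega=\sum_{z\ne z'}\int\sqrt{w_zq_z\,w_{z'}q_{z'}}\,.$$

By Cauchy–Schwarz, the *overlap* $\omega$ lies in $[0,m-1]$.

Our main result locates the detection threshold at $\Delta^2=\omega K/n$. It concerns bounded densities near an identifiable mixture with continuous components, as $K\to\infty$ and $n/(K\log K)\to\infty$. For overlapping components, detecting a deviation $\varepsilon$ in this regime thus takes order $K/\varepsilon^2$ points, enough to estimate the whole histogram. The known lower bounds for testing independence on such a grid have order $\sqrt K/\varepsilon^2$ (Acharya et al., 2015).

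Section 2 constructs samples that split into deceptive clusters. Section 3 derives the lower bounds, and Section 4 gives a matching independence test and a better test that does not cluster. Section 5 treats smooth densities, and Section 6 draws consequences for causal inference.

**Notation.** The vector of cell probabilities of $p$ is $[p]\in\mathbb R^K$, and $|\cdot|$ is the Euclidean norm, so $\|\Pi p\|_2^2=K|[p]|^2$. We also read such vectors as $k\times k^{d-1}$ matrices, with operator norm $|\cdot|_{\rm op}$. Elements of $[\mathcal M_m]$ have rank at most $m$. Constants $c,C>0$ do not depend on $n$ or $k$.

## 2 Splitting Overdispersed Counts

Lower bounds for testing usually draw a density at random and show that its sample is indistinguishable from a null sample (Ingster, 1987; Paninski, 2008). Our samples will be distinguishable, because their cell counts vary too much. However, each will be a union of mutually dependent parts that individually have a null distribution.

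Sums of dependent variables with prescribed marginals have been studied for uniform laws by Mao et al. (2019). The Gaussian case underlies the solution of Talagrand's convexity problem by Hua et al. (2026). For Poisson laws, the closest observation we know is that of Kemp & Kemp (1966): the Hermite distribution, a sum of two correlated Poisson variables, is formally a Poisson law with a Gaussian mean. We need nonnegative means and any number of summands.

**Definition 1 (splitting)** *A random variable $\Lambda\ge0$ splits into $(\lambda_1,\dots,\lambda_m)$ with error $\beta$ if $\mathbb E\Lambda=\sum_z\lambda_z$ and there are jointly distributed $\Lambda,N,N_1,\dots,N_m$ with*

$$N\mid\Lambda\sim{\rm Poi}(\Lambda),\qquad N_z\sim{\rm Poi}(\lambda_z),\qquad \mathbb P\Big(N\ne\sum_zN_z\Big)\le\beta .$$

### 2.1 Counts with Small Mean

**Lemma 1 (exact splitting)** *Let $0<a\le\delta\le1/2$. Let $\Lambda=a$ with probability $\delta$ and $\Lambda=0$ otherwise. Then $\Lambda$ splits into $(\mu,\mu)$ with error zero, where $\mu=\delta a/2$.*

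**Proof.** Let $f_j=\mathbb P(N=j)$, and let $g_j$ be the probabilities of ${\rm Poi}(\mu)$. For $j\ge2$,

$$f_j=\delta e^{-a}\frac{a^j}{j!},\qquad 2g_j=\delta e^{-\mu}(\delta/2)^{j-1}\frac{a^j}{j!},$$

and we claim that

$$f_{2j-1}+2f_{2j}+f_{2j+1}\le2g_j\le f_j. \tag{3}$$

The right inequality follows from $\delta/2\le e^{-a}$. The left side is at most $(1+a/2+a^2/20)f_{2j-1}\le e^{a/2}f_{2j-1}$. Since $(2j-1)!\ge3^{j-1}j!$, this is at most $\delta e^{-a/2}(a/3)^{j-1}a^j/j!\le2g_j$.

We seek $x_j\in[0,f_j]$ such that, with $y_j=f_j-x_j$,

$$x_j+y_{2j-1}+2y_{2j}+y_{2j+1}=2g_j\qquad(j\ge2). \tag{4}$$

Set $x_j=0$ for $j>J$ and solve (4) successively for $j=J,\dots,2$. By (3), every value lies in its required interval. A coordinatewise convergent subsequence as $J\to\infty$ solves all the equations.

Given $N=j\ge2$, choose the pair $(j,0)$ with probability $x_j/f_j$. In all other cases choose $(\lceil N/2\rceil,\lfloor N/2\rfloor)$. Order the pair at random to obtain $(N_1,N_2)$. By (4), $\mathbb P(N_z=j)=g_j$ for $j\ge2$. Symmetry gives $\mathbb EN_z=\mu$, which forces the same identity for $j=1$, and then for $j=0$. □

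### 2.2 Counts with Large Mean

In an exact splitting, ${\rm Var}\,N\le(\sum_z\sqrt{\lambda_z})^2$. Equivalently, ${\rm Var}\,\Lambda\le\sum_{z\ne z'}\sqrt{\lambda_z\lambda_{z'}}$. We now approach this bound with exponentially small error. The positivity step is the standard saddle-point argument for large powers (e.g., De Angelis, 2003).

**Lemma 2 (nearly maximal variance)** *Fix $b_1,\dots,b_m>0$ and $0<\sigma<\sigma^*:=\sum_{z\ne z'}\sqrt{b_zb_{z'}}$. Put $\bar b=\sum_zb_z$ and $h=\sigma/\bar b$. For all large $\lambda$, the variable $\Lambda=h\cdot{\rm Poi}(\lambda\bar b/h)$, which has variance $\lambda\sigma$, splits into $(\lambda b_1,\dots,\lambda b_m)$ with error $e^{-c\lambda}$.*

**Proof.** We construct a signed coupling and show that its negative part is small. For $\zeta\in\mathbb C^m$, put $u_z=e^{\zeta_z}-1$. Define the entire functions

$$H(u)=\frac{\bar b\,(e^{hu}-1-hu)}{hu^2},\qquad \psi(x)=1-\cosh x,$$

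$$D(\zeta)=\Big(\sum_{z<z'}\psi(\zeta_z)\psi(\zeta_{z'})\Big)\Big(\sum_{z<z'}\psi(\zeta_z-\zeta_{z'})\Big),$$

$$\Psi(\zeta)=\sum_zb_zu_z+\frac{H(u_1)}{\sigma^*}\sum_{z\ne z'}\sqrt{b_zb_{z'}}\,u_zu_{z'}-aD(\zeta),$$

where $a>0$ will be chosen below. The Laurent expansion in the variables $e^{\zeta_z}$ gives an absolutely convergent series with real coefficients,

$$e^{\lambda\Psi(\zeta)}=\sum_{x\in\mathbb Z^m}\rho(x)e^{\langle\zeta,x\rangle}.$$

On the $z$-th axis, $\Psi=b_zu_z$. On the diagonal, where all $u_z=u$, we have $\Psi=\bar b(e^{hu}-1)/h$. Hence the signed measure $\rho$ has marginals ${\rm Poi}(\lambda b_z)$, and its image under summation is the law of $N$.

The gradient of $\Psi$ at zero is $b=(b_1,\dots,b_m)$. Since $H(0)=\sigma/2$ and $D$ vanishes to sixth order, the Hessian there is the positive definite form

$$\Big(1-\frac\sigma{\sigma^*}\Big)\sum_zb_zt_z^2+\frac\sigma{\sigma^*}\Big(\sum_z\sqrt{b_z}\,t_z\Big)^2 .$$

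For $\theta$ on the torus $(\mathbb R/2\pi\mathbb Z)^m$, we have $D(\mathrm i\theta)\ge0$, with equality exactly on the axes and the diagonal. Already for $a=0$, ${\rm Re}\,\Psi(\mathrm i\theta)$ is negative at the nonzero points of these sets and on a punctured neighborhood of zero. The nonzero points where it is nonnegative therefore form a compact set on which $D>0$. Choose $a$ so large that ${\rm Re}\,\Psi(\mathrm i\theta)<0$ for all $\theta\ne0$.

Taylor's theorem near $\theta=0$ and continuity elsewhere now give $c_0,t_0>0$ such that, for real $t$,

$${\rm Re}\,\Psi(t+\mathrm i\theta)\le\Psi(t)-c_0|\theta|^2\qquad(|t|\le t_0,\ \theta\in[-\pi,\pi]^m). \tag{5}$$

Fourier inversion reads

$$\rho(x)=(2\pi)^{-m}\int_{[-\pi,\pi]^m}e^{\lambda\Psi(t+\mathrm i\theta)-\langle t+\mathrm i\theta,x\rangle}\,d\theta. \tag{6}$$

By the inverse function theorem, the image of $\{|t|\le t_0\}$ under $\nabla\Psi$ contains a ball of some radius $r_0$ around $b$.

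If $|x-\lambda b|\le r_0\lambda$, choose such a $t$ with $\lambda\nabla\Psi(t)=x$. Remove the positive factor $e^{\lambda\Psi(t)-\langle t,x\rangle}$ from (6) and substitute $\theta=v/\sqrt\lambda$. By (5), the integrand is dominated by $e^{-c_0|v|^2}$. It differs from $\exp(-v^\top\nabla^2\Psi(t)v/2)$ by $o(1)$, uniformly in $t$ and in bounded $v$. These Gaussian integrals are bounded away from zero. Thus, for large $\lambda$, we have $\rho(x)>0$ for all such $x$.

If $|x-\lambda b|>r_0\lambda$, take $t$ in the direction of $x-\lambda b$, with a small fixed length $t_1$. Then (5) and (6) give

$$|\rho(x)|\le e^{C\lambda t_1^2-t_1|x-\lambda b|}\le e^{-t_1|x-\lambda b|/2}.$$

The sum of these bounds is exponentially small in $\lambda$.

Draw $Y$ from the normalized restriction of $\rho$ to $\{|x-\lambda b|\le r_0\lambda\}$. The laws of each $Y_z$ and of $\sum_zY_z$ are exponentially close in total variation to the required ones. Given $Y$, obtain $N_1,\dots,N_m,N$ from $m+1$ maximal couplings. Finally, draw $\Lambda$ from its conditional law given $N$. □

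### 2.3 From Counts to Samples

Fix a mixture (1) with positive weights and put $n'=n-n^{2/3}$. Let $\kappa_1,\dots,\kappa_K$ be densities. Let $\Lambda_1,\dots,\Lambda_K$ be independent, where $\Lambda_i$ splits into $(\lambda_{i1},\dots,\lambda_{im})$ with error $\beta$. Assume

$$r_z:=n'w_zq_z-\sum_i\lambda_{iz}\kappa_i\ge0\qquad\text{for all }z. \tag{7}$$

Put $\xi_i=\Lambda_i-\mathbb E\Lambda_i$ and $M=n'+\sum_i\xi_i$. Independently draw $\Gamma_0\sim{\rm Gamma}(n+1,1)$ and a uniform probability vector $v\in\mathbb R^m$. With $\Gamma=\max(M,\Gamma_0)$, define

$$p=\frac1\Gamma\Big(n'q+\sum_i\xi_i\kappa_i+(\Gamma-M)\sum_zv_zq_z\Big). \tag{8}$$

**Lemma 3 (forged components)** *The random function $p$ is a density. One can jointly construct $p$, an i.i.d. sample of size $n$ from $p$, and samples $S_1,\dots,S_m$ with two properties. Each $S_z$, given only its size, is i.i.d. from $q_z$. With probability at least $1-K\beta-o(1)$, the $S_z$ partition the sample. Consequently, every independence test satisfies*

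$$\mathbb EA(p)\ge1-m\alpha-K\beta-o(1).$$

**Proof.** The function $f=n'q+\sum_i\xi_i\kappa_i=\sum_i\Lambda_i\kappa_i+\sum_zr_z$ is nonnegative and has integral $M$. So $p$ is a density.

Take the splittings independently over $i$. Let the *core* $C_z$ consist of $N_{iz}$ points from $\kappa_i$ for each $i$, together with an independent Poisson process of intensity $r_z$. Each core is a Poisson process of intensity $n'w_zq_z$.

If $N_i=\sum_zN_{iz}$ for all $i$, let $X$ be the union of the cores. Otherwise, which has probability at most $K\beta$, form $X$ in the same way from $N_i$ fresh points for each $i$. Given the $\Lambda_i$, the process $X$ is Poisson with intensity $f$. Bring it to size $n$ by adding i.i.d. points from $g=\sum_zv_zq_z$, or by deleting points at random.

Given the $\Lambda_i$ and $v$, the result has the following description. Mark the arrivals of a unit-rate Poisson process on $[0,\infty)$ with points from $f/M$ up to time $M$, and with points from $g$ afterwards. Keep the first $n$ marks. Let $\Gamma_0$ be the time of arrival $n+1$. Given $\Gamma_0$, the unordered earlier times are i.i.d. uniform on $[0,\Gamma_0]$. Their marks are therefore i.i.d. from (8).

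It remains to define the $S_z$. With probability $1-o(1)$, all core sizes $T_z$ satisfy $|T_z-n'w_z|\le n^{3/5}$. Suppose this holds and $X$ is the union of the cores. Generate each added point by drawing a label $z$ from $v$ and a point from $q_z$, and append it to $C_z$. Since $v$ is uniform, the vector $s$ of final sizes is, given the cores, uniform on

$$\Big\{s\in\mathbb Z^m:\ \sum_zs_z=n,\ s_z\ge T_z\Big\}.$$

This contains the deterministic set $\Sigma$ obtained by replacing $T_z$ with $n'w_z+n^{3/5}$. Both sets have $(1+o(1))n^{2(m-1)/3}/(m-1)!$ elements.

If $s\in\Sigma$, let the $S_z$ be the completed cores. In all remaining cases, draw a fresh uniform size vector from $\Sigma$, and bring each core to its size by adding points from $q_z$ or deleting at random. Overall, the size vector is uniform on $\Sigma$ and independent of the cores. Hence each $S_z$ is i.i.d. from $q_z$ given its size, and is rejected with probability at most $\alpha$. □

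If $K\beta\to0$ and $p$ has some property with probability $1-o(1)$, averaging shows that every sequence of tests is fooled by realizations of $p$ with that property.

## 3 Hiding Dependence from Every Test

The random part of (8) cannot be absorbed by a mixture with few components, because it has no dominant singular value. The same holds for sampling noise, which we need in Section 4.

**Lemma 4 (spread of the noise)** *Let $n,k\to\infty$.*

*(i) If $\xi\in\mathbb R^K$ has independent centered entries with $\mathbb E\xi_i^4\le Cn^2/K^2$, then $|\xi|^2=\mathbb E|\xi|^2+o_P(n)$ and $|\xi|_{\rm op}^2=o_P(n)$.*

*(ii) Let $\nu$ be the cell counts of $n$ points from a density $p\le B$, with $B$ fixed, and let $\eta=\nu-n[p]$. Then $|\eta|^2=n+o_P(n)$ and $|\eta|_{\rm op}^2=o_P(n)$.*

**Proof.** (i) The variance of $|\xi|^2$ is at most $Cn^2/K$. A term of ${\rm tr}\,(\xi\xi^\top)^2$ has mean zero unless its two row indices or its two column indices agree. At most $K(k+k^{d-1})$ terms remain, so $\mathbb E|\xi|_{\rm op}^4=O(n^2/k)$.

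(ii) Write $\eta=\sum_l\eta_l$ as a sum of centered cell indicators, so $|\eta_l|^2=1+O(1/K)$. Their covariance satisfies $0\preceq V\preceq{\rm diag}[p]$. For any density, therefore,

$$\mathbb E\Big(\sum_{l\ne l'}\langle\eta_l,\eta_{l'}\rangle\Big)^2=2n(n-1)\,{\rm tr}\,V^2\le2n^2|[p]|^2. \tag{9}$$

Here $|[p]|^2\le B/K$, which proves the first claim.

Now read the $\eta_l$ as matrices. Then $\mathbb E\eta_1\eta_1^\top$ and $\mathbb E\eta_1^\top\eta_1$ are dominated by the diagonal matrices of row and column probabilities. Their squares thus have trace at most $B/k$. This bounds two of the three pairings in the expansion of $\mathbb E\,{\rm tr}\,(\eta\eta^\top)^2$. The third obeys the same bound, since

$$\mathbb E\,{\rm tr}\,(\eta_1\eta_2^\top)^2\le\mathbb E|\eta_1\eta_2^\top|^2={\rm tr}\,(\mathbb E\eta_1^\top\eta_1)^2.$$

Hence $\mathbb E|\eta|_{\rm op}^4\le4n+3Bn^2/k=o(n^2)$. □

### 3.1 Dependence Hidden by Overlap

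**Theorem 1 (lower bound)** *Let $q$ be a mixture (1) with positive weights and continuous components, and let $0<\tau<\omega$. Suppose $k\to\infty$ and $n/(K\log K)\to\infty$. Every sequence of independence tests is fooled by densities $p_n$ that converge uniformly to $q$ and satisfy $\Delta(p_n)^2\ge\tau K/n$ for large $n$.*

**Proof.** For a fixed grid of closed cubes $G$, put $b_{Gz}=\min_Gw_zq_z$ and $\sigma_G^*=\sum_{z\ne z'}\sqrt{b_{Gz}b_{Gz'}}$. By uniform continuity, we can choose the grid and a number $\gamma<1$ such that

$$\tau':=\sum_G{\rm vol}(G)\,\gamma\sigma_G^*>\tau .$$

Let $\kappa_i$ be the uniform density on cell $i$. If this cell lies in a cube $G$ with $\sigma_G^*>0$, take $\Lambda_i$ from Lemma 2, with $\lambda=n'/K$, $\sigma=\gamma\sigma_G^*$, and the positive numbers among the $b_{Gz}$. Clusters with $b_{Gz}=0$ receive count zero. For all other cells put $\Lambda_i=0$. Then (7) holds and $K\beta\le Ke^{-c\lambda}\to0$.

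Poisson tail bounds and $\lambda/\log K\to\infty$ give $\max_i|\xi_i|=o_P(\lambda)$. Also $M/n$ and $\Gamma/n$ tend to one in probability. Thus $\|p-q\|_\infty=o_P(1)$.

The cells that straddle several cubes have vanishing total volume, so $\mathbb E|\xi|^2=(\tau'+o(1))n$. For any $\tilde q\in\mathcal M_m$, the matrix $[p]-[\tilde q]$ differs from $\xi/\Gamma$ by a matrix of rank at most $2m$. The Eckart–Young theorem and Lemma 4 give

$$\Delta(p)^2\ge\frac K{\Gamma^2}\big(|\xi|^2-2m|\xi|_{\rm op}^2\big)=(\tau'+o_P(1))\frac Kn .$$

Lemma 3 completes the proof. □

### 3.2 Dependence of Nearly Maximal Strength

Every histogram is a mixture of $k^{d-1}$ product densities. The next example cannot be approximated even roughly with a small fraction of that number, yet it passes with two clusters.

**Theorem 2 (nearly singular example)** *Let $m=2$ and $0<\delta\le1/10$. There are $B,c>0$ such that the following holds when $n\to\infty$ and $n\le\delta^2K$. Every sequence of independence tests is fooled by densities $p_n\le B$ that satisfy, for large $n$,*

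$${\rm TV}(p_n,\tilde q)\ge{\rm TV}(\Pi p_n,\Pi\tilde q)\ge1-5\delta\qquad\text{for all }\tilde q\in\mathcal M_r,\ r\le ck^{d-1}.$$

**Proof.** Fix any bounded product densities $q_1,q_2\ge1-\delta$, with equal weights. Let $\kappa_i$ be uniform on cell $i$, and take every $\Lambda_i$ from Lemma 1 with $a=(1-\delta)n'/(\delta K)\le\delta$. Then (7) holds and $\beta=0$.

The set $R=\{i:\Lambda_i=a\}$ contains each cell independently with probability $\delta$. Both $\#R/(\delta K)$ and $\Gamma/n$ tend to one in probability. With probability $1-o(1)$, the density $p$ therefore consists of mass $a/\Gamma\le1/(\delta K)$ spread over each cell of $R$, plus a uniformly bounded nonnegative remainder of mass at most $2\delta$. In that case $p\le B$, and every probability vector $y$ satisfies

$$1-{\rm TV}([p],y)=\sum_i\min([p]_i,y_i)\le2\delta+\frac1{\delta K}\sum_{i\in R}\min(1,\delta Ky_i). \tag{10}$$

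For fixed $y$, the last sum has independent terms in $[0,1]$ and mean at most $\delta^2K$. By Chernoff's bound, it exceeds $2\delta^2K$ with probability at most $e^{-\delta^2K/3}$.

Approximate the weight vector and the $rd$ marginals of a mixture within $\delta/(d+1)$ in $\ell^1$. This gives a $\delta$-net of $[\mathcal M_r]$ in $\ell^1$ of size at most

$$(C/\delta)^{r(dk+1)}. \tag{11}$$

For $r\le ck^{d-1}$ and small $c$, a union bound makes (10) at most $4\delta$ on the whole net, with probability $1-o(1)$. Its left side is then at most $5\delta$ on $[\mathcal M_r]$. Apply Lemma 3. □

## 4 Detecting Departures from the Mixture Model

### 4.1 Existing Methods

Kasahara & Shimotsu (2014) and Kwon & Mbakop (2021) infer the number of components from ranks, as does the first stage of Sgouritsa et al. (2013). Balabdaoui et al. (2025) and El Kolei & Marbac (2025) give goodness-of-fit tests for fitted mixtures. These methods do not search for accepted clusters, and we know of no earlier minimax analysis of that criterion.

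A large loss of power also occurs in tolerant testing, where constant accuracy requires order $K/\log K$ points (Valiant & Valiant, 2011; Canonne et al., 2022). That loss comes from having to accept a neighborhood of the null. Our tests have no such obligation, and Theorem 2 holds up to a constant multiple of $K$.

### 4.2 An Independence Test that Attains the Threshold

Group the cells into $L\le\lceil\sqrt k\rceil^d$ rectangular blocks with at most $\lceil\sqrt k\rceil$ cells per side. For a block $I$, let $y_I$ be the restriction of a vector $y$ to $I$, and let $y(I)$ be the sum of its entries there. The *block test* accepts a sample with $t$ points and cell counts $\nu$ if some $y\in[\mathcal M_1]$ satisfies

$$\sum_I\Big(|(\nu-ty)_I|^2-\nu(I)\Big)_+\le C_\alpha\sqrt L\,t|y|,\qquad C_\alpha=1+\sqrt{2/\alpha}. \tag{12}$$

We call (1) *identifiable* if, up to order, it is the only way to write $q$ as a sum of $m$ nonnegative multiples of product densities. This holds when $d\ge3$, the weights are positive, and the $m$ marginals of each variable are linearly independent (Allman et al., 2009).

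**Theorem 3 (matching upper bound)** *The block test is an independence test. Suppose $k\to\infty$ and $n/K\to\infty$, and let $p_n$ be uniformly bounded densities with $\Delta(p_n)^2\ge\tau K/n$. Then $A(p_n)\to0$ in each of the following cases:*

*(a) $\tau>m-1$;*

*(b) $p_n\to q$ in $L^1$ for an identifiable mixture $q$ with continuous components, and $\tau>\omega$.*

**Proof.** For a sample from a product density, let $y$ be its true cell vector. Expanding the square gives

$$|(\nu-ty)_I|^2\le\nu(I)+t|y_I|^2+U_I,$$

where $U_I$ collects the cross terms. As in (9), $\mathbb EU_I^2\le2t^2|y_I|^2$. Markov's inequality and Cauchy–Schwarz give $\sum_I|U_I|\le\sqrt{2L/\alpha}\,t|y|$ with probability at least $1-\alpha$. Since $|y|\le1$, this implies (12).

Now let $\nu$ be the counts of the full sample from $p_n$. Put $\pi=[p_n]$ and $\eta=\nu-n\pi$, and let $y^*$ be a point of the compact set $[\mathcal M_m]$ nearest to $\pi$. For any $y\in[\mathcal M_m]$, the matrix $y^*-y$ has rank at most $2m$ and norm at most $2|\pi-y|$. Hence

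$$|\langle\eta,\pi-y\rangle|\le|\langle\eta,\pi-y^*\rangle|+2\sqrt{2m}\,|\eta|_{\rm op}|\pi-y|.$$

The first term has second moment $O(n|\pi-y^*|^2/K)$. By Lemma 4, the right side is $o_P(\sqrt n)\,|\pi-y|$, uniformly in $y$. Since $n^2|\pi-y|^2\ge\tau n$ and $|\eta|^2=n+o_P(n)$, we obtain

$$\inf_{y\in[\mathcal M_m]}|\nu-ny|^2\ge(1+\tau-o_P(1))n. \tag{13}$$

Consider an accepted partition with sizes $t_z$, counts $\nu_z$, and vectors $y_z$ satisfying (12). The number $x=t_z|y_z|$ obeys $x\le|\nu|+(n+C_\alpha\sqrt Lx)^{1/2}$. Therefore

$$x\le2|\nu|+2\sqrt n+C_\alpha\sqrt L=O_P(n/\sqrt K).$$

As $L=o(K)$, the right side of (12) is $o_P(n)$, uniformly over accepted partitions.

Put $F(x_1,\dots,x_m)=(\sum_z\sqrt{x_z})^2$. The triangle inequality, first within blocks and then across blocks, gives

$$\Big|\nu-\sum_zt_zy_z\Big|\le\Big(\sum_IF\big(\nu_1(I),\dots,\nu_m(I)\big)\Big)^{1/2}+o_P(\sqrt n).$$

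Together with (13), this shows that with probability $1-o(1)$ every accepted partition satisfies

$$\frac1n\sum_IF\big(\nu_1(I),\dots,\nu_m(I)\big)\ge1+\tau-o(1). \tag{14}$$

The left side is at most $m$, which proves (a).

For (b), suppose $A(p_n)\not\to0$. Along a subsequence we can then select samples and accepted partitions for which all the above estimates hold and the empirical measures converge weakly to $q$. By compactness, we may assume that the counting measure of each cluster, divided by $n$, converges weakly. The limits sum to $q$, so they have densities.

By (12) and Cauchy–Schwarz, $\|\nu_z-t_zy_z\|_1=O(\sqrt{Kn})=o(n)$. Each limit is thus also a weak limit of multiples of product measures, and so is such a multiple itself. By identifiability, the limits are the $w_zq_z$, after relabeling.

Fix a grid of cubes $G$ and assign every block to a cube that it meets. The function $F$ is concave and homogeneous of degree one, so merging blocks can only increase the sum in (14). The blocks shrink and the boundaries of the cubes are null sets. Taking limits gives

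$$1+\tau\le\sum_GF\Big(\int_Gw_1q_1,\dots,\int_Gw_mq_m\Big).$$

As the grid is refined, the right side tends to $\int F(w_1q_1,\dots,w_mq_m)=1+\omega$. This is a contradiction. □

Theorems 1 and 3 identify the local constant $\omega$. The worst-case constant $m-1$ is also sharp: apply Theorem 1 to identical components with equal weights.

### 4.3 Testing without Clustering

For comparison, we combine a standard unbiased quadratic statistic with a net of the null. This follows the spirit of Acharya et al. (2015), and we claim no novelty for the method.

**Theorem 4 (direct test)** *Fix $B\ge1$. Let $0<\varepsilon\le1$ and $n\ge C(\sqrt K+k\log(2/\varepsilon))/\varepsilon^2$. Among densities $p\le B$, there is a test that accepts $p\in\mathcal M_m$ and rejects $\Delta(p)\ge\varepsilon$, each with probability at least $1-\alpha$.*

**Proof.** By (11) and $\|h\|_2^2\le\|h\|_\infty\|h\|_1$, the set $\{\Pi q:q\in\mathcal M_m,\ q\le B\}$ contains an $\varepsilon/4$-net $\mathcal Q$ in $L^2$ with $\log\#\mathcal Q\le Ck\log(2/\varepsilon)$. Let $\hat p_1,\hat p_2$ be histograms of two disjoint subsamples of size $\lfloor n/2\rfloor$. Accept if

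$$\min_{g\in\mathcal Q}\langle\hat p_1-g,\hat p_2-g\rangle\le\varepsilon^2/2.$$

With $e_j=\hat p_j-\Pi p$ and $h=\Pi p-g$, the inner product equals $\|h\|_2^2+\langle e_1+e_2,h\rangle+\langle e_1,e_2\rangle$. The last term has second moment at most $BK/\lfloor n/2\rfloor^2$. Its absolute value is thus at most $\varepsilon^2/8$ with probability at least $1-\alpha/2$.

Since $\|h\|_\infty\le B$ and $\int h^2p\le B\|h\|_2^2$, Bernstein's inequality gives

$$\mathbb P\Big(|\langle e_1+e_2,h\rangle|>\tfrac14\max(\|h\|_2^2,\varepsilon^2)\Big)\le2e^{-cn\varepsilon^2}.$$

The union bound over $\mathcal Q$ is at most $\alpha/2$. Outside these events, the minimum is at most $7\varepsilon^2/16$ under the null and at least $5\varepsilon^2/8$ under the alternative. □

In particular, order $\sqrt K$ points suffice to reject the densities of Theorem 2.

## 5 Separation Rates for Smooth Densities

The gap persists for smooth densities. Regard the cube as a torus. Let $\mathcal S_s$ consist of the densities $p\le2$ whose Fourier coefficients satisfy $\sum_{\ell\in\mathbb Z^d}|\ell|^{2s}|\widehat p(\ell)|^2\le1$. Write ${\rm dist}(p)$ for the $L^2$ distance from $p$ to $\mathcal M_m$.

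**Theorem 5 (estimation rate versus testing rate)**

*(a) For every $s>0$, every sequence of independence tests is fooled by densities $p_n\in\mathcal S_s$ with ${\rm dist}(p_n)\ge cn^{-s/(2s+d)}$ for large $n$.*

*(b) For $0<s\le1$, the block test with suitable $k$ has $A(p_n)\to0$ whenever $p_n\in\mathcal S_s$ and ${\rm dist}(p_n)\ge Cn^{-s/(2s+d)}$.*

*(c) For $0<s\le1$ and $d\ge3$, the direct test separates $\mathcal S_s\cap\mathcal M_m$ from the densities in $\mathcal S_s$ with ${\rm dist}(p)\ge Cn^{-2s/(4s+d)}$, with both errors at most $\alpha$. For $d=2$, the same holds with $n/\log n$ in place of $n$ in the rate.*

**Proof.** (a) Take $q_z=1$, $w_z=1/m$, and $k=\lfloor c_0n^{1/(2s+d)}\rfloor$. Use Lemma 2 in every cell, with $b_z=1/m$, $\sigma=1/2$ and $\lambda=n'/K$. Let $u$ be the uniform density on $[0,1/k]^d$, put $j=\lceil s\rceil$, and set $\kappa_i=K\mathbf 1_i*u^{*j}$, where $\mathbf 1_i$ is the indicator of cell $i$. Then $\sum_i\kappa_i=K$, so (7) holds, and $K\beta\to0$.

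The density (8) is a constant plus $\varphi*u^{*j}$, where $\varphi=(K/\Gamma)\sum_i\xi_i\mathbf 1_i$. As in Theorem 1, $\|p-1\|_\infty=o_P(1)$ and $\|\varphi\|_2^2=(1/2+o_P(1))K/n$.

Since $|\widehat u(\ell)|\le\min(1,Ck/|\ell|)$, the Sobolev sum of $p$ is at most $Ck^{2s}\|\varphi\|_2^2$. For small $c_0$, we thus have $p\in\mathcal S_s$ with probability $1-o(1)$.

Next, $\widehat\varphi(\ell)=a(\ell)\widehat u(\ell)$, where $a$ is $k$-periodic and $|a|^2$ sums to $\|\varphi\|_2^2$ over one period. As $|\widehat u(\ell)|\ge(2/\pi)^d$ for $\|\ell\|_\infty\le k/2$, we get $\|\varphi*u^{*j}\|_2\ge c\|\varphi\|_2$.

View functions as integral kernels between the first variable and the others. The operator norm of $\varphi$ is $\sqrt K|\xi|_{\rm op}/\Gamma=o_P(\sqrt{K/n})$. Convolution with a product density does not increase it. A square-integrable mixture minus a constant has rank at most $m+1$. The Eckart–Young theorem gives ${\rm dist}(p)^2\ge cK/n$ with probability $1-o(1)$, and Lemma 3 applies.

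(b) Write the variance in each cell as half the mean squared difference between two of its points. Parseval's identity then gives, for $s\le1$,

$$\|p-\Pi p\|_2^2\le2^{d-1}\sup_{\|h\|_\infty\le1/k}\|p(\cdot+h)-p\|_2^2\le C_1^2k^{-2s}.$$

Since $\Pi$ maps $\mathcal M_m$ into itself, $\Delta(p)\ge{\rm dist}(p)-C_1k^{-s}$. Apply Theorem 3(a) with $k=\lceil n^{1/(2s+d)}\rceil$.

(c) With $k=\lceil(C_1/\varepsilon)^{1/s}\rceil$, the condition ${\rm dist}(p)\ge2\varepsilon$ implies $\Delta(p)\ge\varepsilon$. Theorem 4 requires order $\varepsilon^{-2-d/(2s)}+\varepsilon^{-2-1/s}\log(2/\varepsilon)$ points. Solving for $\varepsilon$ gives the stated rates. □

## 6 Causality: Certifying Confounders

CLIC scores a partition by the product of the $p$-values of its clusters. Our lower bounds extend to the global maximizer of this score.

**Corollary 1 (optimal CLIC partition)** *Suppose the $p$-values are valid at every sample size. In the settings of Theorems 1, 2 and 5(a), there are densities with the stated boundedness, smoothness and distance properties for which every maximizing partition has all $p$-values above $\alpha$, with probability at least $1-m\alpha^{1/m}-o(1)$.*

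**Proof.** Apply the theorem to the test of level $\alpha^{1/m}$ that accepts when the $p$-value exceeds this level. An accepted partition has score above $\alpha$, so every maximizer does too. Each factor is at most one and must therefore exceed $\alpha$. □

The forged components can satisfy the full rank assumption of Sgouritsa et al. (2013). In Theorem 2, for example, take $q_1=1$ and $q_2(x)=\prod_j(1+\frac\delta d(2x_j-1))$. Averaged over the random density, each cluster then looks like a sample from one component of a binary mixture with linearly independent marginals. Yet no confounder with at most $ck^{d-1}$ values comes close to explaining the true distribution.

The results have three limits. First, the fooling densities depend on $n$ and on the test, so population identifiability is unaffected. Second, the bounds concern the existence of an accepted partition, and a greedy search may fail to find it. Third, they concern tests applied to each cluster separately. An additional check of the pooled sample, such as Theorem 4 or a rank test, is not subject to them.

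## 7 Conclusion

We determined the limits of certifying a finite confounder by clustering with an independence criterion. On a growing grid with $n/(K\log K)\to\infty$, the dependence that can be hidden near an identifiable mixture with continuous components is governed exactly by their overlap. For bounded densities of smoothness at most one, the best independence test yields only the rate of density estimation. Reaching the faster testing rate requires a check that goes beyond accepting each cluster separately.
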